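# Admissibility of Least Squares Forecasts of Expectiles and Quantiles under the Extremal Consistent Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** One forecast dominates another if it performs at least as well under every consistent loss function. We ask whether the least squares forecast from a correctly specified normal regression can be dominated, whatever the true coefficients. Under the squared error loss alone it can be improved once there are three coefficients. We show that under all consistent loss functions the critical number is six. This holds for every expectile and quantile level, every fixed design and a wide class of predictor distributions, when the error variance is known. For the conditional expectation the variance may be unknown, and we give a closed-form shrinkage forecast that dominates least squares under any centered elliptical distribution of the predictors. The James–Stein forecast and its positive part do not. Finally, if a fixed-design regression has an intercept, the least squares forecasts of the mean and the median cannot be dominated in any dimension.

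## 1 Introduction

A forecaster seldom knows the loss function by which a forecast will be judged. When the target is an expectation, an expectile or a quantile, it is natural to require that the loss be consistent for the target (Gneiting, 2011). This leaves infinitely many losses, and they can disagree about which of two forecasts is better (Patton, 2020). Ehm et al. (2016) show that all of them are mixtures of extremal losses indexed by a threshold $\theta$. Yen and Yen (2017) test the hypothesis that one forecast is at least as good as another at every threshold, and apply the test to least squares forecasts with many predictors.

This suggests a question that comes before any test. Can a correctly specified least squares forecast be beaten at all thresholds at once, for all values of the coefficients? For the squared error loss, shrinkage gives a uniform improvement from three coefficients on (Stein, 1956; James and Stein, 1961). But the squared error loss averages over thresholds. Each threshold represents a user with a different binary decision, and an average gain may hide losses for some users.

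In this paper we answer the question for the normal linear model with $p$ coefficients. The critical dimension is six. For $p\le5$, no forecast improves on least squares even at a single threshold (Theorem 1). For $p\ge6$, some forecast is at least as good under all consistent loss functions and better under the strictly consistent ones (Theorem 2). Both statements hold for expectiles and quantiles at every level.

Theorem 2 needs the predictors to have a density near the origin, which excludes an intercept. This exclusion matters. With an intercept, the least squares forecasts of the mean and the median are admissible for every $p$ (Theorem 3).

For the conditional expectation we also give a simple dominating forecast (Theorem 4). With $n$ observations, it multiplies the least squares forecast by
$$\left(1+c\,\frac{RSS}{ESS}\right)^{-1/2},\qquad 0<c\le\frac{4(p-5)}{n-p+2},$$
where $RSS$ and $ESS$ are the residual and explained sums of squares. The upper bound on $c$ is sharp.

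The closest work on forecast dominance is Krüger and Ziegel (2021). Their Example 5.1 ranks regression forecasts based on unbiased normal estimators by their covariance matrices. It does not cover shrinkage or consider admissibility. Stein (1960) and Baranchik (1973) improve on least squares with random normal predictors under the squared error loss. Ishihara and Kurisu (2022) study shrinkage for binary decisions under maximum regret.

Hwang (1985) and Brown and Hwang (1989) study simultaneous improvement under a different class of losses, the nondecreasing functions of the Euclidean estimation error. For that class, least squares with an orthonormal design cannot be improved in any dimension. A shifted critical dimension is known in the control problem, where the flat-prior Bayes rule is admissible in dimension four but not five (Zaman and Stein, 1981; see also Berger et al., 1982, and Montiel Olea et al., 2026). That result concerns one loss function. We know of no earlier admissibility result for regression forecasts under the class of consistent loss functions. Our proofs use the limiting Bayes method of Blyth (1951), integration by parts as in Stein (1981), and the $g$-prior of Zellner (1986).

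Section 2 sets out the losses and the model. Section 3 states the admissibility results, Section 4 treats the closed-form forecast, and Section 5 concludes. Proofs are in the Appendix.

## 2 Consistent loss functions and least squares forecasts

### 2.1 Extremal consistent loss functions

Fix $\alpha\in(0,1)$. For a forecast $x$ and a realization $y$, the extremal losses for the $\alpha$-quantile and the $\alpha$-expectile are
$$L^Q_{\theta,\alpha}(x,y)=(1\{y<x\}-\alpha)(1\{\theta<x\}-1\{\theta<y\}),\qquad L^E_{\theta,\alpha}(x,y)=|y-\theta|\,L^Q_{\theta,\alpha}(x,y).$$
Under standard regularity conditions, every consistent loss of type $i\in\{E,Q\}$ has the form $\int L^i_{\theta,\alpha}\,dH(\theta)$ for a nonnegative measure $H$ (Ehm et al., 2016, Theorem 1). By consistent loss functions we mean these mixtures. For a strictly consistent loss, $H$ gives positive mass to every open interval.

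Put $v^Q(t)=1\{t\ge0\}-\alpha$ and $v^E(t)=|t|\,v^Q(t)$. Checking the four positions of $x$ and $y$ relative to $\theta$ gives
$$L^i_{\theta,\alpha}(x,y)=1\{x>\theta\}\,v^i(\theta-y)+\text{a term free of }x.\tag{1}$$
The conditional expectation is the case $i=E$, $\alpha=1/2$, where $v^E(t)=t/2$.

### 2.2 The least squares forecast

The estimation sample and the variable to be forecast are
$$\mathbf y=Z\beta+\sigma\varepsilon,\qquad Y=\beta'W+\sigma\varepsilon_0,\qquad(\varepsilon,\varepsilon_0)\sim N(0,I_{n+1}).$$
Here $Z$ is an $n\times p$ matrix of rank $p$, and $W$ is the new predictor vector. The errors, $Z$ and $W$ are mutually independent, and their distributions do not depend on $(\beta,\sigma)$. Throughout, $E|W|<\infty$ and $P(W=0)=0$.

Let $S=Z'Z$ and $\hat\beta=S^{-1}Z'\mathbf y$. Let $z$ be the $\alpha$-expectile or the $\alpha$-quantile of $N(0,1)$, according to $i$. The least squares forecast is
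$$X^{LS}=\hat\beta'W+\sigma z\sqrt{1+W'S^{-1}W}.$$
For quantiles this is the classical one-sided prediction limit. For $\alpha=1/2$ it is $\hat\beta'W$.

A competing forecast $X$ is any measurable function of $(Z,\mathbf y,W)$ and an independent randomization. It need not be linear in $W$. Define
$$D(\theta;\beta)=E\big[L^i_{\theta,\alpha}(X^{LS},Y)\big]-E\big[L^i_{\theta,\alpha}(X,Y)\big].$$

**Definition 1.** $X$ *dominates* $X^{LS}$ if $D(\theta;\beta)\ge0$ for all $\theta$ and $\beta$, with strict inequality somewhere. When $\sigma$ is unknown, the inequality must hold for all $\sigma$ as well. $X^{LS}$ is *admissible* if no forecast dominates it.

For given parameters, $D(\cdot\,;\beta)\ge0$ is the null hypothesis of Yen and Yen (2017) with $X$ as the benchmark. By Tonelli's theorem, it makes $X$ at least as good as $X^{LS}$ under every consistent loss function.

## 3 Admissibility with the extremal consistent loss functions

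### 3.1 The critical dimension

**Assumption 1.** $Z$ is nonrandom and $\sigma$ is known.

**Assumption 2.** Either $p=1$ or $E|W|^{-1}<\infty$.

**Assumption 3.** $W$ has a known density $f$ that is bounded away from zero on a neighborhood of the origin.

Assumption 1 means that we evaluate forecasts conditionally on the design. Assumption 2 holds if $W$ has a bounded density or contains an intercept. Every given nonsingular normal distribution, with any mean, satisfies Assumptions 2 and 3.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $p\le5$. Let $i\in\{E,Q\}$, $\alpha\in(0,1)$ and $\theta\in\mathbb R$. If $D(\theta;\beta)\ge0$ for all $\beta$, then $1\{X>\theta\}=1\{X^{LS}>\theta\}$ almost surely. In particular, $X^{LS}$ is admissible.*

We now construct a competitor for $p\ge6$. By a linear change of the predictors and a change of units, we may take $S=I_p$ and $\sigma=1$. Choose a shell $\mathcal S=\{w:r_1\le|w|\le r_2\}$, with $0<r_1<r_2$, on which $f\ge f_0>0$. Put
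$$\gamma(w)=\frac{f_0}{f(w)}1\{w\in\mathcal S\},\qquad\chi(\theta)=(1-|\theta-\theta_0-1|)_+.$$
Let $\hat\beta_\perp$ be the component of $\hat\beta$ orthogonal to $W$. For $0<a<\min(1,1/r_2)$, define $X^*$ by
$$X^*+a\,\chi(X^*)\,\frac{\gamma(W)\,|W|}{1+|\hat\beta_\perp|^2}=X^{LS}.\tag{2}$$
The left side is a strictly increasing bijection in $X^*$, so there is a unique solution. The forecast $X^*$ lowers $X^{LS}$ when the latter lies in $(\theta_0,\theta_0+2)$. The reduction is larger when the estimated coefficients in the other $p-1$ directions are small.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold and $p\ge6$. For every $i\in\{E,Q\}$ and $\alpha\in(0,1)$ there are constants $\theta_0$ and $a$ such that, for $X=X^*$ and all $\beta$,*
$$D(\theta;\beta)>0\quad\text{if }\theta\in(\theta_0,\theta_0+2),\qquad D(\theta;\beta)=0\quad\text{otherwise}.$$

Thus $X^*$ dominates $X^{LS}$. It is strictly better, at every $\beta$, under each strictly consistent loss for which $X^{LS}$ has finite expected loss. Under Assumptions 1 to 3, the two theorems say that **the least squares forecast is admissible if and only if $p\le5$**.

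The following heuristic explains the number six; the proofs do not use it. When $|\beta|$ is large, a fraction of order $|\beta|^{-1}$ of the forecasts falls near a given threshold. A unit change in the length of $\hat\beta$ moves those forecasts by an amount of order $|\beta|^{-1}$, and its cost is quadratic. Radial errors therefore receive weight $|\beta|^{-3}$. This lowers the effective dimension from $p$ to $p-3$, and in the theory of Brown (1971) the effective dimension must exceed two.

### 3.2 Regressions with an intercept

**Theorem 3.** *Suppose $Z$ is nonrandom, $\alpha=1/2$, and $\iota'W=1$ almost surely for some fixed vector $\iota$. Then the conclusion of Theorem 1 holds for every $p$ and for $i\in\{E,Q\}$, whether or not $\sigma$ is known.*

With an intercept, a prior can be centered at the regression function that is constant and equal to $\theta$. Shrinking toward that function never moves a forecast across $\theta$, so least squares is a proper Bayes rule at each threshold.

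Theorem 3 covers shrinkage toward the historical average, which can lower the mean squared error uniformly when there are three or more slopes. Any such gain comes at the expense of some threshold, for some value of the coefficients.

## 4 A shrinkage forecast for the conditional expectation

In this section $i=E$, $\alpha=1/2$, $n>p$, and $\sigma$ is unknown. Let $ESS=\hat\beta'S\hat\beta$ and $RSS=|\mathbf y-Z\hat\beta|^2$, and define
$$X^c=\lambda\,\hat\beta'W,\qquad\lambda=\left(1+c\,\frac{RSS}{ESS}\right)^{-1/2}.$$

**Assumption 4.** For some invertible matrix $\Gamma$, the vector $\Gamma'W$ is spherically symmetric, and the distribution of $\Gamma'S\Gamma$ is invariant under conjugation by orthogonal matrices.

The assumption holds if $W$ and the rows of $Z$ are i.i.d. from a centered elliptical distribution with a density. In that case $D$ is the unconditional expected loss difference of two rolling-window forecasts. It also holds for a fixed design with $S$ proportional to the scatter matrix of a centered elliptical $W$. The forecaster needs to know neither $\Gamma$ nor the distribution.

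**Theorem 4.** *Suppose Assumption 4 holds, $p\ge6$ and*
$$0<c\le\frac{4(p-5)}{n-p+2}.\tag{3}$$
*Then for $X=X^c$ and all $(\beta,\sigma)$, we have $D(0;\beta)=0$ and $D(\theta;\beta)>0$ for every $\theta\ne0$.*

When $ESS$ is large, $\lambda\approx1-(c/2)RSS/ESS$. So (3) is the James–Stein range for $c/2$, with $p-5$ in place of $p-2$.

The gain can be large. Take $S=I_p$, $W\sim N(0,I_p)$, $\beta=0$ and the largest $c$ in (3). The mean squared error in excess of $\sigma^2$, relative to that of least squares, is $E[\chi^2_{p+2}/(\chi^2_{p+2}+c\chi^2_{n-p})]$ with independent chi-square variables. By Jensen's inequality, its limit as $n\to\infty$ is at most $(p+2)/(5p-18)$. For $p=14$ this is $4/13$.

**Proposition 1.** *Let $p\ge6$.*

*(a) If $S=I_p$, $W\sim N(0,I_p)$ and $c$ exceeds the bound in (3), then $X^c$ does not dominate $X^{LS}$.*

*(b) Under Assumption 4, for every $c>0$, the James–Stein forecast $(1-c\,RSS/ESS)\hat\beta'W$ and its positive-part version $(1-c\,RSS/ESS)_+\hat\beta'W$ both have $D(0;\beta)<0$ at every $\beta\ne0$.*

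Theorem 4 also removes the known variance from Section 3.1.

**Corollary 1.** *Suppose $Z$ is nonrandom, $n>p$, $\sigma$ is unknown, and Assumptions 2 and 3 hold. The least squares forecast of the conditional expectation is admissible if and only if $p\le5$.*

## 5 Conclusions

The Stein effect survives the requirement that no user with a consistent loss function be made worse off. It then starts in dimension six, and for the mean and the median an intercept removes it.

The results have limits. For $\alpha\ne1/2$ we assume a known variance, and we do not settle the case of an intercept with $p\ge6$. Theorem 2 does not quantify the gain. Theorems 1 and 3 are conditional on the design, and conditional admissibility need not survive averaging over a random design (Brown, 1990). Our model also excludes lagged dependent variables.

## 6 Appendix

### 6.1 Some lemmas and proofs for Section 3

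We take $S=I_p$ and $\sigma=1$, so that $\hat\beta\sim N(\beta,I_p)$. Write $b$ and $w$ for values of $\hat\beta$ and $W$, and put $r=|w|$ and $s_0=\sqrt{1+r^2}$. Let $N\sim N(0,1)$, with density $\varphi$ and distribution function $\Phi$. The letter $C$ denotes constants that may change from line to line.

Define $k(t)=E[v^i(t-N)]$. Its derivative is $\varphi(t)$ for quantiles and $(1-\alpha)\Phi(t)+\alpha(1-\Phi(t))$ for expectiles. Hence $k'$ is continuous, $0<k'\le1$, and $k(z)=0$. Let $d=0$ for quantiles and $d=1$ for expectiles. Since $v^i$ is positively homogeneous of degree $d$,
$$E[k(t-hN)]=s^d\,k(t/s),\qquad s=\sqrt{1+h^2}.\tag{4}$$
By (1),
$$D(\theta;\beta)=E\big[(1\{X^{LS}>\theta\}-1\{X>\theta\})\,k(\theta-\beta'W)\big].\tag{5}$$

**Lemma 1.** *For $0<\delta<u_0\le1/2$ and $y\ge0$, let*
$$A(y)=\int_\delta^{u_0}e^{-uy/2}\,du,\qquad B(y)=\int_\delta^{u_0}e^{-uy/2}\,\frac{du}{u}.$$
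*Then $A$ and $A/B$ are decreasing, and $A/B\le u_0$. For $2\le p\le5$ and fixed $u_0$,*
$$\int_{\mathbb R^{p-1}}\frac{A(|x|^2)^2}{B(|x|^2)}\,dx=o(\log(1/\delta))\quad\text{as }\delta\to0.$$

**Proof.** The ratio $A/B$ is the mean of $u$ under the density proportional to $e^{-uy/2}/u$ on $[\delta,u_0]$. Its derivative in $y$ is minus half the variance. This gives the first claims.

The integral is a constant times $\int_0^\infty(A^2/B)\,y^{(p-3)/2}\,dy$. The range $y\le1$ contributes $O(1)$, since $A^2/B\le1$ and $p\ge2$. For $y\ge1$ we have $y^{(p-3)/2}\le y$, since $p\le5$. Fix $M>1$ and let $\delta<u_0/M$.

For $1\le y\le1/(M\delta)$, we have $A\le2/y$ and $B\ge\int_\delta^{M\delta}e^{-1/2}\,du/u=e^{-1/2}\log M$. This range contributes at most $4e^{1/2}\log(1/\delta)/\log M$.

For larger $y$, the Cauchy–Schwarz inequality gives
$$A^2/B\le\int_\delta^\infty ue^{-uy/2}\,du=\left(\frac{2\delta}{y}+\frac4{y^2}\right)e^{-\delta y/2}.$$
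This range contributes at most $\int_{1/M}^\infty(2+4/t)e^{-t/2}\,dt$, which does not depend on $\delta$. Divide by $\log(1/\delta)$, let $\delta\to0$, and then let $M\to\infty$. ∎

**Proof of Theorem 1.** For $0<u\le1/2$, let
$$\pi_u(\beta)=(1-u)^{-p/2}\exp\left\{-\frac{u|\beta|^2}{2(1-u)}\right\}.$$
The product of $\pi_u(\beta)$ and the likelihood of $b$ equals $e^{-u|b|^2/2}$ times the $N((1-u)b,(1-u)I_p)$ density of $\beta$. By (4), the posterior mean of $k(\theta-\beta'w)$ is
$$t_u(b,w)=s_u^d\,k\!\left(\frac{\theta-(1-u)b'w}{s_u}\right),\qquad s_u=\sqrt{1+(1-u)r^2}.$$

Let $\eta=(X^{LS}-\theta)/s_0$. Put $\varsigma=1$ if $\eta>0$ and $\varsigma=-1$ otherwise. The argument of $k$ above equals
$$z-\frac{(1-u)s_0\,\eta}{s_u}+\frac{\Delta_u}{s_u},\qquad\Delta_u=u\theta+z\{(1-u)s_0-s_u\}.$$
In particular, $t_0=s_0^d\,k(z-\eta)$, so $\varsigma t_0<0$ whenever $\eta\ne0$.

We have $\max(1-u,\,2^{-1/2})\,s_0\le s_u\le s_0$. Therefore $|\Delta_u|/s_u\le\sqrt2\,u(|\theta|+|z|)$ and $(1-u)s_0/s_u\ge1/2$. The function $k$ is 1-Lipschitz, and $k'$ is bounded away from zero on $[z-1/2,z+1/2]$. Hence there are positive constants $C_1$ and $c_1$, free of $(u,b,w)$, such that
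$$\varsigma\,t_u\le s_0^d\,\{C_1u-c_1\min(|\eta|,1)\}.\tag{6}$$

Fix $u_0\le1/2$ with $C_1u_0<c_1$. Use the finite prior with density $\pi^\delta=\int_\delta^{u_0}\pi_u\,du/u$, and put
$$G_\delta(b,w)=\int_\delta^{u_0}e^{-u|b|^2/2}\,t_u(b,w)\,\frac{du}{u}.$$
By (6), with $A$ and $B$ evaluated at $|b|^2$,
$$(\varsigma G_\delta)_+\le C_1s_0\,A\cdot1\left\{|\eta|<\frac{C_1A}{c_1B}\right\}.\tag{7}$$
Here we used $C_1A/(c_1B)<1$ to remove the minimum.

Suppose $p\ge2$, and let $b_\perp$ be the component of $b$ orthogonal to $w$. By Lemma 1, (7) remains true with $A$ and $B$ evaluated at $|b_\perp|^2$. As $b$ moves in the direction of $w$, $\eta$ changes at rate $r/s_0$. Integrating first in that direction gives
$$\int(\varsigma G_\delta)_+\,db\le C\,\frac{1+r^2}{r}\int_{\mathbb R^{p-1}}\frac{A(|x|^2)^2}{B(|x|^2)}\,dx.$$
If $p=1$, (7) gives instead $\int(\varsigma G_\delta)_+\,db\le Cs_0\int_0^{u_0}u^{-1/2}\,du$. In both cases, our moment conditions and Lemma 1 yield
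$$E_W\int(\varsigma G_\delta)_+\,db=o(\log(1/\delta)).\tag{8}$$

Let $q(b,w)$ be the conditional probability that $1\{X>\theta\}\ne1\{X^{LS}>\theta\}$ given $(\hat\beta,W)=(b,w)$. By sufficiency it does not depend on $\beta$. The prior and $W$ have finite first moments, so Fubini's theorem applies to (5). If $D(\theta;\cdot)\ge0$, then
$$0\le\int D(\theta;\beta)\,\pi^\delta(\beta)\,d\beta=E_W\int q\,\varsigma G_\delta\,db.$$
With (8), this gives $E_W\int q\,(\varsigma G_\delta)_-\,db=o(\log(1/\delta))$.

Since $G_\delta/\log(1/\delta)\to t_0$ pointwise, Fatou's lemma gives $E_W\int q\,|t_0|\,db=0$. For $w\ne0$, we have $t_0\ne0$ for almost every $b$. So $q=0$ almost everywhere, which is the first claim. If $D\ge0$ at all thresholds, apply this claim to rational $\theta$ to get $X=X^{LS}$ almost surely. ∎

For the next two lemmas, let $\chi^2_{p-1}(y)$ be a chi-square variable with noncentrality $y$, and put
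$$m_l(y)=E\big[(1+\chi^2_{p-1}(y))^{-l}\big],\qquad Q_l(y)=y^{(p-3)/2}\,m_l(y),\qquad l=1,2.$$

**Lemma 2.** *If $p\ge6$, then for $y>0$,*
$$Q_1'(y)\ge\frac{y^{(p-5)/2}}{2(p+y)},\qquad Q_2(y)\le\frac{C\,y^{(p-3)/2}}{(1+y)^2}.$$

**Proof.** The Laplace transform of $\chi^2_{p-1}(y)$ gives
$$m_l(y)=\int_0^\infty t^{l-1}e^{-t}(1+2t)^{-(p-1)/2}e^{-yt/(1+2t)}\,dt.$$
Substitute $s=t/(1+2t)$. Then $m_1(y)=\int_0^\infty\ell(s)e^{-ys}\,ds$, where
$$\ell(s)=e^{-s/(1-2s)}(1-2s)^{(p-5)/2}\quad\text{for }s<1/2,$$
and $\ell(s)=0$ otherwise. Since $\ell$ is nonincreasing, $y\,m_1(y)=\int_0^\infty\ell(s/y)e^{-s}\,ds$ is nondecreasing in $y$. Writing $Q_1=y^{(p-5)/2}\cdot y\,m_1$, we get
$$Q_1'\ge\tfrac{p-5}{2}\,y^{(p-5)/2}\,m_1.$$
Jensen's inequality gives $m_1\ge1/(p+y)$, which proves the first bound.

For $l=2$, the integrand has the extra factor $t=s(1+2t)$, and $(1+2t)e^{-t}\le2$. So $m_2(y)\le2\int_0^\infty se^{-ys}\,ds=2/y^2$. Also $m_2\le1$. ∎

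**Lemma 3.** *Let $p\ge6$, $\tau=(\theta-zs_0)/r$ and $j(\mu)=k(\theta-r\mu)\,\varphi(\tau-\mu)$. There are $\theta_0>z$ and $c_2>0$ such that, for all $\theta\in[\theta_0,\theta_0+2]$, $r\in[r_1,r_2]$ and $\rho>0$,*
$$\int_{-\rho}^{\rho}j(\mu)\,Q_1(\rho^2-\mu^2)\,d\mu\ \ge\ c_2\int_{-\rho}^{\rho}e^{-\mu^2/4}\,Q_2(\rho^2-\mu^2)\,d\mu.$$

**Proof.** Choose $\theta_0\ge z+r_2$ so large that $2\tau k(\theta)\ge r$ for all $\theta\ge\theta_0$ and $r\in[r_1,r_2]$. Let $M(t)=\int_{-t}^tj(\mu)\,d\mu$. By (4), $M(\infty)=s_0^d\,k(z)=0$. Also
$$M'(t)=\varphi(\tau-t)\big\{k(\theta-rt)+e^{-2\tau t}k(\theta+rt)\big\}.$$
The first term in braces is strictly decreasing in $t\ge0$. The second is nonincreasing, because $rk'\le r\le2\tau k(\theta+rt)$. Their sum is positive at $t=0$.

Since $M(0)=M(\infty)=0$, the derivative $M'$ is first positive and then negative. So $M(t)>0$ for all $t>0$. For $|\mu|\le1/2$ we have $\theta-r\mu\ge z+r_2/2$. By compactness, there is $c_3>0$ with $M(t)\ge c_3t$ for $0\le t\le1/2$, uniformly in $(\theta,r)$.

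Integrate by parts, using $M(0)=Q_1(0)=0$. The left side of the claimed inequality equals
$$\int_0^\rho2t\,M(t)\,Q_1'(\rho^2-t^2)\,dt.$$
The integrand is nonnegative. Keep only $t\le\min(\rho,1)/2$, where $3\rho^2/4\le\rho^2-t^2\le\rho^2$. By Lemma 2, the left side is at least a positive constant times $\rho^{p-2}$ if $\rho\le1$, and at least a positive constant times $\rho^{p-7}$ if $\rho>1$.

Now consider the integral on the right. By Lemma 2 it is at most $C\rho^{p-2}$ for $\rho\le1$. For $\rho>1$, the range $|\mu|\le\rho/2$ contributes at most $C\rho^{p-7}$. The rest contributes at most $C\rho^{p-2}e^{-\rho^2/16}\le C\rho^{p-7}$. ∎

**Proof of Theorem 2.** Take $\theta_0$ from Lemma 3. Given $W=w$, let $\xi=\hat\beta'w/r$, $\mu=\beta'w/r$ and $\rho=|\beta|$. Then $\xi\sim N(\mu,1)$, independently of $|\hat\beta_\perp|^2\sim\chi^2_{p-1}(\rho^2-\mu^2)$.

We have $X^{LS}>\theta$ if and only if $\xi>\tau$. By (2), $X^*>\theta$ if and only if $\xi>\tau+e$, where
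$$e=\frac{a\,\chi(\theta)\,\gamma(w)}{1+|\hat\beta_\perp|^2}\in[0,1].$$
So (5) becomes
$$D(\theta;\beta)=E\big[k(\theta-r\mu)\{\Phi(\tau+e-\mu)-\Phi(\tau-\mu)\}\big].$$
This is zero if $\chi(\theta)=0$. Let $\chi(\theta)>0$. If $\beta=0$, then $D>0$ because $k(\theta)>0$.

Suppose $\beta\ne0$. On the compact range of $(\theta,r)$, $\tau$ is bounded and $|k(\theta-r\mu)|\le C(1+|\mu|)$. Taylor's theorem therefore gives
$$k(\theta-r\mu)\{\Phi(\tau+e-\mu)-\Phi(\tau-\mu)\}\ge e\,j(\mu)-C_2\,e^2\exp(-\mu^2/4),$$
with $C_2$ free of $a$ and $\beta$. Since $\gamma f=f_0$ on $\mathcal S$ and $\gamma,\chi\le1$,
$$D(\theta;\beta)\ge a\chi(\theta)f_0\int_{\mathcal S}\big\{j(\mu)\,m_1(\rho^2-\mu^2)-aC_2\exp(-\mu^2/4)\,m_2(\rho^2-\mu^2)\big\}\,dw.$$
On each sphere $|w|=r$, the uniform measure gives $\mu$ a density proportional to $(\rho^2-\mu^2)^{(p-3)/2}$ on $(-\rho,\rho)$. This factor turns $m_l$ into $Q_l$. By Lemma 3, the integral over each sphere is positive once $a<c_2/C_2$. ∎

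**Proof of Theorem 3.** Fix $\sigma$. The change of coordinates to $S=I_p$ and $\sigma=1$ preserves the condition $\iota'W=1$, for a new vector $\iota$. Take the prior $\beta\sim N(\theta\iota,I_p)$. The posterior of $\beta'w$ is $N((\theta+b'w)/2,\ r^2/2)$. By (4), the posterior mean of $k(\theta-\beta'w)$ is
$$t(b,w)=s^d\,k\!\left(\frac{\theta-b'w}{2s}\right),\qquad s=\sqrt{1+r^2/2}.$$
Since $z=0$, this has the sign of $\theta-X^{LS}$.

With $q$ as in the proof of Theorem 1, the prior mean of $D(\theta;\beta)$ is therefore $-E[q\,|t|]$, where the expectation is under the marginal distribution of $(\hat\beta,W)$. If $D(\theta;\cdot)\ge0$, then $q=0$ almost everywhere. The argument applies to each $\sigma$, and $X^{LS}$ does not depend on $\sigma$. ∎

### 6.2 A lemma and proofs for Section 4

The forecasts in Section 4 are unchanged by linear transformations of the predictors, and they scale with $\mathbf y$. So we may take $\Gamma=I_p$ and $\sigma=1$. Let $\nu=n-p$ and
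$$R=|\hat\beta|,\qquad u=\hat\beta/R,\qquad m=\beta'u,\qquad\beta_\perp=\beta-mu,\qquad T=u'Su,\qquad\zeta=u'S\beta_\perp.$$
Then $ESS=TR^2$, and $RSS\sim\chi^2_\nu$ is independent of $(S,\hat\beta)$. Let $\mathcal G$ be the $\sigma$-field generated by $(u,T,|\zeta|)$.

**Lemma 4.** *Under Assumption 4 with $p\ge6$, $E[R^{-5}\mid\mathcal G]$ is finite and*
$$T\,E\big[(R-m)R^{-4}\mid\mathcal G\big]\ge(p-5)\,E\big[R^{-5}\mid\mathcal G\big].$$
*Equality holds if $S=I_p$.*

**Proof.** Let $P_S$ be the distribution of $S$. The joint distribution of $(S,R,u)$ is proportional to
$$(\det S)^{1/2}R^{p-1}\exp\big\{-\tfrac12T(R-m)^2+\zeta(R-m)-\tfrac12\beta_\perp'S\beta_\perp\big\}\,P_S(dS)\,dR\,du.$$
For fixed $u$, conjugate $S$ by the reflection $I_p-2uu'$. This preserves $P_S$, $\det S$, $T$ and $\beta_\perp'S\beta_\perp$, and it changes the sign of $\zeta$. Averaging the two expressions shows that, given $\mathcal G$, the density of $R$ on $(0,\infty)$ is proportional to $R^{p-1}h(R-m)$, where
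$$h(t)=e^{-Tt^2/2}\cosh(\zeta t).$$
In particular, $E[R^{-5}\mid\mathcal G]<\infty$.

The function $R^{p-5}h(R-m)$ vanishes at $0$ and at $\infty$. Integrating its derivative gives
$$T\int_0^\infty(R-m)R^{p-5}h(R-m)\,dR=(p-5)\int_0^\infty R^{p-6}h(R-m)\,dR+\int_{\mathbb R}(m+t)_+^{p-5}\,\zeta\sinh(\zeta t)\,e^{-Tt^2/2}\,dt.$$
The last integral is nonnegative, as we see by pairing $t$ with $-t$. It is zero when $S=I_p$, since then $\zeta=0$. ∎

**Proof of Theorem 4.** Since $\lambda>0$, we have $D(0;\beta)=0$. Given the estimation sample, spherical symmetry gives $E[\beta'W\mid u'W]=m\,u'W$. The density of $u'W$ does not depend on $u$, and it equals
$$g(t)=C\,E\big[|W|^{-1}(1-t^2/|W|^2)_+^{(p-3)/2}\big].$$
It is nonincreasing in $|t|$, finite for $t\ne0$, and positive near zero. The symmetry $W\mapsto-W$ shows that $D$ is even in $\theta$, so let $\theta>0$.

The two forecasts lie on different sides of $\theta$ exactly when $\theta/R<u'W\le\theta/(\lambda R)$. By (1),
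$$\frac{2D(\theta;\beta)}{\theta^2}=E\int_{1/R}^{1/(\lambda R)}(1-mt)\,g(\theta t)\,dt.\tag{9}$$
The expectation converges absolutely because $E|W|<\infty$.

The event $\{m\le0\}$ has positive probability. On it the integrand in (9) is nonnegative, and the inner integral is positive when $R$ is large enough. So this event makes a positive contribution.

On $\{m>0\}$, the monotonicity of $g$ gives
$$(1-mt)\,g(\theta t)\ge(1-mt)\,g(\theta/m)\quad\text{for all }t>0.$$
Since $m$ is $\mathcal G$-measurable, it remains to show that
$$\Lambda:=E\left[\int_{1/R}^{1/(\lambda R)}(1-mt)\,dt\ \middle|\ \mathcal G\right]\ge0.$$
This single inequality handles all thresholds and all spherical distributions of $W$.

Put $\kappa=c\,RSS/(2TR^2)$, so that $\lambda^{-2}=1+2\kappa$. The inner integral equals
$$\frac{\sqrt{1+2\kappa}-1}{R}-\frac{m\kappa}{R^2}=\frac{\kappa(R-m)}{R^2}-\frac{1+\kappa-\sqrt{1+2\kappa}}{R}.\tag{10}$$
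We have $0\le1+\kappa-\sqrt{1+2\kappa}\le\kappa^2/2$. Also $E[RSS]=\nu$ and $E[RSS^2]=\nu(\nu+2)$. Hence, by Lemma 4,
$$\begin{aligned}\Lambda&\ge\frac{c\nu}{2T}\,E\big[(R-m)R^{-4}\mid\mathcal G\big]-\frac{c^2\nu(\nu+2)}{8T^2}\,E\big[R^{-5}\mid\mathcal G\big]\\&\ge\frac{c\nu}{2T^2}\left\{p-5-\frac{c(\nu+2)}4\right\}E\big[R^{-5}\mid\mathcal G\big].\end{aligned}$$
This is nonnegative under (3). ∎

**Proof of Proposition 1.** (a) Here $g=\varphi$ and $T=1$. The integral in (9) is bounded in absolute value by $\varphi(0)(\kappa/R+|\beta|\kappa/R^2)$, which is integrable. So $2D(\theta;\beta)/\theta^2\to\varphi(0)E\Lambda$ as $\theta\to0$. By (10) and the equality case of Lemma 4,
$$E\Lambda=\frac{c\nu(p-5)}2\,E[R^{-5}]-E\left[\frac{1+\kappa-\sqrt{1+2\kappa}}R\right].$$

Let $\rho=|\beta|\to\infty$, keeping the distribution of $\hat\beta-\beta$ fixed, so that $R/\rho\to1$. Then $\rho^5E[R^{-5}]\to1$. Indeed, bounded convergence applies on $\{R\ge\rho/2\}$, and the complement contributes at most $C\rho^pe^{-\rho^2/8}$. By Fatou's lemma, $\rho^5$ times the last expectation has lower limit at least $c^2\nu(\nu+2)/8$. Thus
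$$\limsup_{\rho\to\infty}\rho^5E\Lambda\le\frac{c\nu}2\left\{p-5-\frac{c(\nu+2)}4\right\}<0.$$
So $D(\theta;\beta)<0$ for some large $|\beta|$ and some small $\theta>0$.

(b) At $\theta=0$, the decisions can differ only on the event $F=\{ESS\le c\,RSS\}$. By (1) and spherical symmetry,
$$2D(0;\beta)=-E|W_1|\;E[m\,1_F]$$
for the James–Stein forecast, where $W_1$ is the first coordinate of $W$. For the positive-part version the value is half as large.

Condition on $S$ and $RSS$, and use an orthonormal eigenbasis of $S$. The coordinates $\hat\beta_j$ are then independent normal variables with means $\beta_j$. We have $m\,1_F=\sum_j\beta_j\hat\beta_j\,R^{-1}1_F$, and $R^{-1}1_F$ is even in each coordinate. Pairing $\hat\beta_j$ with $-\hat\beta_j$ shows that the $j$th term has positive expectation whenever $\beta_j\ne0$. Hence $E[m\,1_F]>0$. ∎

**Proof of Corollary 1.** For $p\le5$, apply Theorem 1 at each fixed $\sigma$.

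For $p\ge6$, take $S=I_p$, and let $\mathcal S$ and $\gamma$ be as in Section 3.1. Choose $c$ as in (3). Report $X^c$ with probability $\gamma(W)$, and $X^{LS}$ otherwise. Since $\gamma f=f_0$ on $\mathcal S$, the resulting $D$ is $f_0\operatorname{vol}(\mathcal S)$ times the loss difference of $X^c$ for a predictor uniformly distributed on $\mathcal S$. Assumption 4 holds for that predictor, so Theorem 4 gives dominance. ∎
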